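# Online AUC Maximization with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner for AUC maximization is charged for pairing each new example with all earlier ones, yet it cannot afford to store them. Kar et al. (2013) obtained regret $\widetilde O(T/\sqrt m)$ over $T$ rounds with a buffer of $m$ examples. They asked for either sublinear regret with a constant buffer or a lower bound. We answer this question for arbitrary streams and linear scores. In high dimension $d$, we characterize the best regret attainable with $md$ bits of memory for every convex surrogate loss, up to logarithmic factors and an arbitrarily small change in the radius $R$ of the model class. The characterization uses a determinant that measures how many directions the dual solutions of a saddle-point formulation can span. The optimal regret is $\widetilde\Theta(\sqrt T+T/\sqrt m)$ for the hinge and squared hinge losses, and $\widetilde\Theta(\sqrt T+T/m)$ for the square and exponential losses. In general, random sampling can be improved by a power of $m$ precisely when the loss is real analytic on the range of margins. The logistic loss has a phase transition at $R=\pi$.

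## 1 Introduction

The area under the ROC curve (AUC) is a standard criterion for classification with imbalanced data. Its surrogate losses are sums over pairs of examples with opposite labels. In the online version of the problem (Zhao et al., 2011), the loss in round $t$ pairs the new example with the whole past, and the learner competes with the best fixed model in hindsight. Online gradient descent has *all-pairs regret* $O(\sqrt T)$, but it stores the entire stream.

The usual remedy is a buffer of $m$ randomly chosen past examples, for which Kar et al. (2013) proved regret $\widetilde O(T/\sqrt m)$. They left open whether sublinear regret is possible with a constant buffer, or whether there is a lower bound. They also asked what can be gained when the learner looks at the data before deciding what to keep. Both are cases of one question:

**How small can the all-pairs regret be when the learner's memory is bounded, and how does the answer depend on the surrogate loss?**

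Existing results do not decide it, for three reasons. First, the standard methods with $O(d)$ memory assume an i.i.d. stream, so that future examples can stand in for forgotten ones. Second, exact sufficient statistics are available for the square loss, but not for the hinge or logistic loss. Third, most space lower bounds concern *evaluating* a loss, whereas a learner only has to output a good model.

Our approach resembles the treatment of the dual variable by Liu et al. (2020). They write AUC maximization as a saddle-point problem and solve it in stages. They do not carry the dual iterate from one stage to the next. The optimal dual variable is an explicit function of the primal one, so they rebuild it from a small fresh sample.

We consider streams on which the past cannot be sampled again. The learner must then keep enough to rebuild the effect of the dual solution at every primal point it may later visit. For a general surrogate the dual solution has one coordinate per past example. We show that the memory required is governed by the volume that $k$ such dual solutions can span. Our contributions are as follows.

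- We define the *dual volume* $\omega_k$ of a surrogate loss. We give a stagewise algorithm with $\widetilde O(kd)$ bits and regret $\widetilde O(\sqrt T+T\omega_k)$ (Theorem 1).
- We prove a corresponding lower bound for all learners, whatever they store and however long they compute (Theorem 2). In particular, $O(d)$ bits force linear regret, even for the square loss.
- We prove that the rate $T/\sqrt m$ can be improved polynomially for analytic losses, and for no others (Theorem 3). We also evaluate the trade-off for the common surrogates (Theorem 4).

We know of no earlier memory lower bound for all-pairs regret. Beyond the square loss, we also know of no earlier worst-case improvement on $T/\sqrt m$ with memory linear in $d$.

## 2 Related Work

**Online Pairwise Learning.** Zhao et al. (2011) combine the hinge loss with reservoir sampling. Kar et al. (2013) point out that this analysis overlooks the dependence between the model and the buffer. They prove regret $O(C_dT\sqrt{\log T/m}+\sqrt T)$, where $C_d$ reflects the Rademacher complexity of the model class. Gao et al. (2013) store class means and covariances for the square loss, and also study low-rank approximations. For i.i.d. data, $O(d)$ memory suffices, either through a saddle-point formulation (Ying et al., 2016; Liu et al., 2020) or through a buffer of size one (Yang et al., 2021). AlQuabeh et al. (2024) state constant-buffer guarantees without independence, under margin and variance conditions. Theorem 2 shows that some restriction on the stream is unavoidable.

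**Sketching Empirical Losses.** Frequent Directions (Ghashami et al., 2016) approximates a covariance matrix to error $O(1/m)$ with $m$ vectors. This gives another route to our upper bound for the square loss. Huggins et al. (2017) store polynomial approximate sufficient statistics, whose size grows as a power of $d$. Lower bounds for evaluating losses appear in Li et al. (2020), Andoni et al. (2020) and Dexter et al. (2024), and lower bounds for sampling methods in Alishahi et al. (2026). Andoni et al. also prove an $\Omega(\epsilon^{-1/2})$ space bound for optimizing an SVM. That bound does not grow with $d$, so it does not exclude a buffer of size one.

**Borrowed Techniques.** Projecting onto a subspace that nearly contains all gradients is the idea of active subspaces (Zahm et al., 2020). Volume arguments for greedy subspace selection appear in DeVore et al. (2013), and merging summaries of equal size is due to Bentley & Saxe (1980). Our lower bound uses the information inequality in the form popularized by Xu & Raginsky (2017). To estimate $\omega_k$ we use the spectrum of kernels on the hypercube, as in Li et al. (2020), and polynomials with small coefficients, as in Shalev-Shwartz et al. (2011). We also use the Fourier criterion for analyticity in Hörmander (1983, §8.4).

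## 3 Preliminaries and Notations

Let $B_R$ be the Euclidean ball of radius $R$, and let $\Pi_R$ be the projection onto it. A stream is a sequence $z_t=(x_t,y_t)\in B_1\times\{\pm1\}$, $t=1,\dots,T$, with $x_t\in\mathbb R^d$ and $T\ge2$. It is fixed before the game starts. Given a surrogate $\psi$, define
$$
\ell(w;z,z')=\mathbb I_{[y\ne y']}\,\psi\big(y\langle w,x-x'\rangle\big),\qquad L_t(w)=\frac1{t-1}\sum_{s<t}\ell(w;z_t,z_s).
$$
The learner chooses $w_t\in B_R$ before seeing $z_t$. Its all-pairs regret is
$$
\mathrm{Reg}_T=\sum_{t=2}^TL_t(w_t)-\min_{w\in B_R}\sum_{t=2}^TL_t(w).
$$

A *learner with $S$ bits* keeps a state in $\{0,1\}^S$ between rounds. Its prediction is a function of the state, and its next state is a function of the state and $z_t$. Both may also depend on $t$, on $T$ and on a random seed, none of which is charged to memory. Let $\mathcal R(T,m)$ be the upper limit, as $d\to\infty$, of the minimax expected regret with $md$ bits.

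**Assumption 1.** The function $\psi:\mathbb R\to\mathbb R$ is convex and is not affine on $(-2R,2R)$. Its right derivative $\psi'$ satisfies $\psi'(0)<0$.

**Remark.** For an affine loss, the class counts and class sums are sufficient statistics. We make Assumption 1 throughout and put $G=\max_{|u|\le2R}|\psi'(u)|$. The constants $c,C>0$ may change from line to line. They may depend on $\psi$ and the radii, but not on $T,d,m,k$. In our results, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log m$ or $\log k$.

Let $x_1,\dots,x_N$ be past examples of one class. Their average loss against a new example $(x,y)$ of the other class is $f(\langle yw,x\rangle,yw)$, where for $(b,w)\in Q_R:=[-R,R]\times B_R$,
$$
f(b,w)=\frac1N\sum_{i=1}^N\psi(b-\langle w,x_i\rangle)
=\max_{\alpha\in\mathbb R^N}\Big\{\frac1N\sum_i\big(\alpha_ib-\psi^*(\alpha_i)\big)-\Big\langle w,\frac1N\sum_i\alpha_ix_i\Big\rangle\Big\}. \tag{1}
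$$
Here $\psi^*$ is the convex conjugate. The maximum is attained at $\alpha_i(b,w)=\psi'(b-\langle w,x_i\rangle)$. The past therefore acts on the model through the vector
$$
g(b,w)=\frac1N\sum_i\alpha_i(b,w)\,x_i,\qquad -g(b,w)\in\partial_wf(b,w). \tag{2}
$$

**Definition 1.** A matrix is *admissible at radius $R$* if its entries are $\psi'(b_j-\langle w_j,x_i\rangle)$ for some $x_i\in B_1$ and $(b_j,w_j)\in Q_R$, in any dimension. Thus its rows are dual solutions of (1). Let $V_k(R)$ be the supremum of $|\det|$ over admissible $k\times k$ matrices. The *dual volume* is
$$
\omega_k(R)=\big(V_k(R)/k!\big)^{1/k}.
$$

The dual volume is nondecreasing in $R$. Hadamard's inequality and $k!\ge(k/e)^k$ give
$$
\omega_k(R)\le eG/\sqrt k. \tag{3}
$$

**Warmup.** The most direct use of the idea of Liu et al. (2020) is to give each stage its own fresh sample. This removes the dependence between the model and the buffer.

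> **Algorithm 1: One Reservoir per Stage**
> 1. Keep $m$ slots. After round $t$, overwrite each slot with $z_t$, independently with probability $1/t$.
> 2. Split rounds $2,\dots,T$ into $m$ consecutive stages of length at most $2T/m$. Set $w^1=0$.
> 3. In stage $i$, play $w^i$. Let $g^i$ be the sum, over the rounds $t$ of the stage, of subgradients of $\ell(\cdot\,;z_t,\text{slot }i)$ at $w^i$.
> 4. Set $w^{i+1}=\Pi_R(w^i-\eta g^i)$.

**Proposition 1.** Let $\ell$ be any pairwise loss that is convex in $w$, with subgradients of norm at most $L$. For $m\le T$ and $\eta=R\sqrt m/(2LT)$, Algorithm 1 satisfies $\mathbb E\,\mathrm{Reg}_T\le2LRT/\sqrt m$.

**Remark.** This removes $C_d$ and the logarithm from the bound of Kar et al. (2013), in expectation. The remaining question is whether the exponent $1/2$ can be improved.

## 4 Algorithms and Theoretical Analysis

### 4.1 Stagewise Dual Compression

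By (2), it should be enough to remember the past inside a subspace that nearly contains every $g(b,w)$. The following lemma bounds the dimension needed.

**Lemma 1 (One Compression Step).** For any $x_1,\dots,x_N\in B_1$ there is an orthogonal projection $P$ of rank less than $k$ such that, for all $(b,w)\in Q_R$,
$$
\Big|\frac1N\sum_i\psi(b-\langle w,x_i\rangle)-\frac1N\sum_i\psi(b-\langle w,Px_i\rangle)\Big|\le R\,\omega_k(R).
$$

Algorithm 2 keeps its past in *blocks*. A block is a list of points with a common label, written as $Uc_1,Uc_2,\dots$, where $U$ has at most $k$ orthonormal columns.

Fix $\delta=k^{-2}$ and $\delta$-nets of the unit balls of $\mathbb R^d$ and $\mathbb R^k$, of sizes at most $(3/\delta)^d$ and $(3/\delta)^k$. To *encode* a block, round the columns of $U$ and the vectors $c_l$ to these nets. This gives $\widehat U$ and $\hat c_l$, and the *decoded* points are $\Pi_1(\widehat U\hat c_l)$.

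> **Algorithm 2: Stagewise Dual Compression**
>
> Set $n=\lceil T/k^2\rceil$, $K=\lfloor T/n\rfloor$, $\eta=R/(2G\sqrt K)$ and $w^1=w^2=0$. For $i=1,\dots,K$:
> 1. Play $w^i$ in rounds $(i-1)n+1,\dots,in$. Choose one of these rounds uniformly at random and call its example $Z_i$. When it arrives, perform Steps 2–4.
> 2. If $i\ge2$, decode all blocks into labeled examples $\widehat Z_1,\dots,\widehat Z_{i-1}$. Let $\hat g$ be a subgradient of $\frac1{i-1}\sum_{l<i}\ell(\cdot\,;Z_i,\widehat Z_l)$ at $w^i$, computed with $\psi'$. Obtain $w^{i+1}$ by rounding $\Pi_R(w^i-\eta\hat g)$ to the net scaled by $R$.
> 3. Encode $Z_i$ as a block of size one.
> 4. While two blocks have the same label and size, decode and unite them, project the points by Lemma 1, and encode the result.
>
> Play $0$ in any remaining rounds.

**Theorem 1.** Let $k\ge2$ and $d\ge k^2$. Algorithm 2 uses $O(kd\log^2k)$ bits. On every stream, with an absolute constant $C$,
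$$
\mathbb E\,\mathrm{Reg}_T\le C\Big(GR\sqrt T+\frac{GRT}{k}+RT\,\omega_k(R)\log k\Big).
$$

**Remark.** The theorem bounds memory, not running time. For analytic losses, which by Theorem 3 are those where compression helps, the projection can be replaced by one obtained from two singular value decompositions. This gives the exponents of Section 5 in polynomial time (Appendix A.6).

### 4.2 A Lower Bound for All Learners

The converse holds because linearly independent dual solutions ask independent questions about the past. We attach a hidden Gaussian vector to each early example. A learner with small memory must forget the combination of these vectors selected by some dual solution. We then show the learner this combination plus fresh noise, and arrange the loss so that a good model must point along the noise. The learner cannot separate the two.

**Lemma 2 (One Forgotten Dual Solution).** Let $0<R'<R$. Let $\alpha_1,\dots,\alpha_J$ be rows of a $k\times k$ matrix admissible at radius $R'$. Suppose each has distance at least $\lambda>0$ from the span of the preceding ones. If $d,T\ge Ck$, then every learner with at most $cJd$ bits has expected regret at least $cT\lambda/k$ on some stream.

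**Theorem 2.** Let $0<R'<R$ and $\omega_k(R')>0$, and put
$$
\Lambda_k=\log_2\frac{4eG}{\sqrt k\,\omega_k(R')}.
$$
If $d,T\ge Ck$, then for every learner with at most $ckd/\Lambda_k$ bits there is a stream on which
$$
\mathbb E\,\mathrm{Reg}_T\ge c\,T\,\omega_k(R').
$$
In addition, if $d\ge T$, every learner has expected regret at least $c\sqrt T$ on some stream.

**Remark.** The bound does not rely on infinite precision. Rounding the coordinates toward zero to multiples of $\epsilon/\sqrt d$ changes the regret by at most $4GR\epsilon T$. A learner preceded by this rounding is again a learner. So the bound holds for streams written in $O(\log(dT))$-bit words.

Take $d=T$ and words of this length. By Section 5, a constant buffer together with a constant number of vectors has regret at least $T/\mathrm{polylog}\,T$ for every $\psi$. For the hinge loss with $R>1/2$, a buffer of $\sqrt T$ examples has regret $\Omega(T^{3/4}/\sqrt{\log T})$. Regret $O(\sqrt T)$ then needs a buffer of $\Omega(T/\log T)$ examples.

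### 4.3 Estimating the Dual Volume

Write $A=1+\sqrt2$. For $\rho>1$, let $E_\rho$ be the interior of the ellipse with foci $\pm1$ and semi-minor axis $\sinh(\log\rho)$.

**Lemma 3.**

(a) If an $n\times n$ matrix admissible at radius $R$ has $k$ singular values that are at least $n\sigma$, then $\omega_k(R)\ge\sigma$.

(b) Suppose that for every $|b|\le R$ the function $s\mapsto\psi'(b-Rs)$ extends holomorphically to $E_\rho$, with modulus at most $M$. Then
$$
\omega_k(R)\le\frac{2eM}{k}\sum_{l\ge0}\rho^{-l}\min\big(A^l,\sqrt k\big).
$$
This is $O(1/k)$ if $\rho>A$, and $O\big(k^{-1/2-\log\rho/(2\log A)}\big)$ if $\rho<A$.

(c) For all $R'<R$ sufficiently close to $R$, we have $\omega_k(R')\ge c/k$.

## 5 Results for Specific Losses

Define the *memory exponent* and the *volume exponent* by
$$
\gamma(\psi,R)=\sup\{\gamma:\mathcal R(T,m)=O(\sqrt T+Tm^{-\gamma})\},\qquad
\bar\gamma(R)=\sup\{\gamma:\omega_k(R)=O(k^{-\gamma})\}.
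$$
Random sampling corresponds to the exponent $1/2$.

**Theorem 3.** We have $\frac12\le\gamma(\psi,R)\le1$, and $\bar\gamma(R)\le\gamma(\psi,R)\le\bar\gamma(R')$ for every $R'<R$. Moreover:

(a) If $\psi$ is real analytic at every point of $[-2R,2R]$, then $\gamma(\psi,R)>\frac12$. If $\psi$ is entire, then $\gamma(\psi,R)=1$.

(b) If $\psi$ fails to be real analytic at some point of $(-2R,2R)$, then $\gamma(\psi,R)=\frac12$.

**Remark.** Smoothing the hinge on a short interval does not improve the exponent, even if the result is infinitely differentiable.

**Theorem 4.** The following rates hold for all $T,m\ge2$.

| Loss | $\psi(u)$ | Radius | $\mathcal R(T,m)$ |
|---|---|---|---|
| hinge | $(1-u)_+$ | $R>1/2$ | $\widetilde\Theta(\sqrt T+T/\sqrt m)$ |
| squared hinge | $(1-u)_+^2$ | $R>1/2$ | $\widetilde\Theta(\sqrt T+T/\sqrt m)$ |
| square | $(1-u)^2$ | any | $\widetilde\Theta(\sqrt T+T/m)$ |
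| exponential | $e^{-u}$ | any | $\widetilde\Theta(\sqrt T+T/m)$ |
| logistic | $\log(1+e^{-u})$ | $R<\pi$ | $\widetilde\Theta(\sqrt T+T/m)$ |

For the hinge loss, the lower bound loses no logarithmic factor. For the logistic loss, $\gamma(\psi,R)=1$ if and only if $R\le\pi$, and for $R\ge\pi$,
$$
\frac12+\frac{\operatorname{arsinh}(\pi/R)}{2\operatorname{arsinh}1}\;\le\;\gamma(\psi,R)\;\le\;\frac12+\frac{\pi^2}{4R\log2}.
$$
In particular, its exponent is $\frac12+\Theta(1/R)$ as $R\to\infty$.

## 6 Conclusion

We have determined how the all-pairs regret of online AUC maximization depends on memory in high dimension. The relevant quantity is the volume spanned by the dual solutions of a saddle-point formulation. Memory of $O(d)$ bits forces linear regret. Random sampling has the optimal exponent for non-analytic losses, and data-dependent compression beats it for analytic ones.

Some finer questions remain. Our bounds differ by logarithmic factors. Theorem 1 needs $d\ge k^2$, whereas Theorem 2 needs only $d\ge Ck$. We have also not computed the exact logistic exponent for $R>\pi$.

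## References

- M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
- H. AlQuabeh, W. de Vazelhes, B. Gu. Limited memory online gradient descent for kernelized pairwise learning with dynamic averaging. *AAAI*, 2024.
- A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. P. Woodruff. Streaming complexity of SVMs. *APPROX/RANDOM*, 2020.
- J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- T. W. Chaundy, J. E. Bullard. John Smith's problem. *Math. Gazette*, 1960.
- R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- G. Dexter, P. Drineas, R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.
- W. Gao, R. Jin, S. Zhu, Z.-H. Zhou. One-pass AUC optimization. *ICML*, 2013.
- M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
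- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.
- P. Kar, B. Sriperumbudur, P. Jain, H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*, 2013.
- Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
- M. Liu, Z. Yuan, Y. Ying, T. Yang. Stochastic AUC maximization with deep neural networks. *ICLR*, 2020.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
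- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- Z. Yang, Y. Lei, P. Wang, T. Yang, Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. *NeurIPS*, 2021.
- Y. Ying, L. Wen, S. Lyu. Stochastic online AUC maximization. *NeurIPS*, 2016.
- O. Zahm, P. Constantine, C. Prieur, Y. Marzouk. Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.*, 2020.
- P. Zhao, S. Hoi, R. Jin, T. Yang. Online AUC maximization. *ICML*, 2011.

## A Appendix

### A.1 Proof of Proposition 1

The iterate $w^i$ depends only on slots $1,\dots,i-1$. In round $t$, slot $i$ is uniform on the first $t-1$ examples and independent of those slots. Hence $\mathbb E[g^i\mid w^i]$ is a subgradient at $w^i$ of the sum of $L_t$ over stage $i$. Also $\|g^i\|\le2LT/m$. For the best fixed model $w_*$, the usual bound for projected gradient descent gives
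$$
\mathbb E\,\mathrm{Reg}_T\le\mathbb E\sum_i\langle g^i,w^i-w_*\rangle\le\frac{R^2}{2\eta}+\frac{\eta m}2\Big(\frac{2LT}m\Big)^2=\frac{2LRT}{\sqrt m}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 1

Write $\omega=\omega_k(R)$. Take any $k$ vectors $g_j=g(b_j,w_j)$ as in (2). By multilinearity of the exterior product,
$$
g_1\wedge\dots\wedge g_k=N^{-k}\sum_{i_1<\dots<i_k}\det\big[\alpha_{i_l}(b_j,w_j)\big]_{j,l}\;x_{i_1}\wedge\dots\wedge x_{i_k}.
$$
Each wedge on the right has norm at most $1$. So $g_1,\dots,g_k$ span volume at most $\binom NkN^{-k}V_k(R)\le\omega^k$.

Start from the zero subspace. As long as some $g(b,w)$ has distance greater than $\omega$ from the subspace, add it. After $k$ additions the chosen vectors would span volume greater than $\omega^k$, so the process stops earlier. The projection $P$ onto the final subspace satisfies $\|(I-P)g(b,w)\|\le\omega$ on $Q_R$.

By convexity and (2),
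$$
-\langle g(b,Pw),(I-P)w\rangle\le f(b,w)-f(b,Pw)\le-\langle g(b,w),(I-P)w\rangle .
$$
Both ends have modulus at most $R\omega$. Since $\langle Pw,x_i\rangle=\langle w,Px_i\rangle$, the lemma follows. $\blacksquare$

### A.3 Proof of Theorem 1

**Memory.** We have $K\le k^2$. Between rounds, the blocks of each label have distinct sizes, all powers of two. So there are $O(\log k)$ blocks. Their bases take $O(kd\log^2k)$ bits, and their coefficients take $O(k^3\log k)$ bits. The current and next iterates take $O(d\log k)$ bits. As $d\ge k^2$, the total is $O(kd\log^2k)$.

**Error of the summary.** Encoding and decoding move a point by at most $\delta\sqrt k+\delta\le2k^{-3/2}$. So creating a block of size $N$ changes the sum of $\psi(b-\langle w,x\rangle)$ over its points by at most $N(R\omega_k(R)+2GRk^{-3/2})$, uniformly on $Q_R$. Each example takes part in at most $1+2\log_2k$ such operations. Therefore, in stage $i$, for all $z$ and all $w\in B_R$,
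$$
\frac1{i-1}\Big|\sum_{l<i}\ell(w;z,Z_l)-\sum_{l<i}\ell(w;z,\widehat Z_l)\Big|\le\varepsilon:=(1+2\log_2k)\big(R\omega_k(R)+2GRk^{-3/2}\big). \tag{4}
$$

**Gradient steps.** Let $w_*$ be the best fixed model, and put $D(w;z,z')=\ell(w;z,z')-\ell(w_*;z,z')$. Then $|D|\le4GR$. The subgradients have norm at most $2G$. Rounding an iterate increases its squared distance to $w_*$ by at most $5\delta R^2$. Since $K\delta\le1$,
$$
\sum_{i=2}^K\frac1{i-1}\sum_{l<i}D(w^i;Z_i,\widehat Z_l)\le\frac{R^2(1+5K\delta)}{2\eta}+2\eta KG^2\le7GR\sqrt K, \tag{5}
$$
where the $i$-th term uses the examples decoded in stage $i$.

**Sampling.** For $i\ge2$, let $\overline D_i(w;z)$ be the average of $D(w;z,z_s)$ over $s\le(i-1)n$. If $t$ is in stage $i$, the earlier examples of that stage have total weight at most $1/i$ in $L_t$. Hence
$$
L_t(w)-L_t(w_*)\le\overline D_i(w;z_t)+8GR/i .
$$
As $Z_i$ is independent of $w^i$, the expected regret in stage $i$ is at most $n\,\mathbb E\overline D_i(w^i;Z_i)+8GRn/i$.

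Fix $z$. The variables $Z_1,\dots,Z_{i-1}$ are independent, and $\frac1{i-1}\sum_{l<i}D(w;z,Z_l)$ has mean $\overline D_i(w;z)$. Up to a term that does not depend on $w$, each summand is $\psi(\langle w,a_l\rangle)$ with $\|a_l\|\le2$.

We symmetrize and use the contraction inequality: composing each coordinate with a $G$-Lipschitz function multiplies a Rademacher average by at most $G$ (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). With independent random signs $\epsilon_l$, this gives
$$
\mathbb E\sup_{w\in B_R}\Big[\overline D_i(w;z)-\frac1{i-1}\sum_{l<i}D(w;z,Z_l)\Big]\le\frac{2GR}{i-1}\,\mathbb E\Big\|\sum_{l<i}\epsilon_la_l\Big\|\le\frac{4GR}{\sqrt{i-1}}. \tag{6}
$$

Apply (6) conditionally on $z=Z_i$, and then apply (4) and (5). The first stage and the leftover rounds cost at most $8GRn$. Thus
$$
\mathbb E\,\mathrm{Reg}_T\le8GRn+7GRn\sqrt K+n\sum_{i=2}^K\Big(\frac{8GR}i+\frac{4GR}{\sqrt{i-1}}+2\varepsilon\Big)\le CGRn\sqrt K+2T\varepsilon .
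$$
Finally, $n\sqrt K\le\sqrt{nT}\le\sqrt T+T/k$. $\blacksquare$

### A.4 Proof of Lemma 2

We construct a random stream that is independent of the learner's seed. A fixed stream is then obtained by averaging.

**Step 1: Normalization.** Write $\alpha_{ji}=\psi'(u_{ji})$ with $u_{ji}=b_j-\langle w_j,x_i\rangle$. Project each $w_j$ onto the span of the $x_i$, and use one extra coordinate to make its norm exactly $R'$. All vectors now lie in $\mathbb R^{k+1}$.

Define $\tau\in(0,1)$ by $R'=(1-\tau)^2R$, and put
$$
\bar x_i=(1-\tau)x_i,\qquad \bar x_j^+=(1-\tau)\,b_jw_j/R'^2,\qquad \bar w_j=w_j/(1-\tau).
$$
Then $\|\bar x_i\|,\|\bar x_j^+\|\le1-\tau$, $\|\bar w_j\|=(1-\tau)R$, and $\langle\bar w_j,\bar x_j^+-\bar x_i\rangle=u_{ji}$.

By right continuity of $\psi'$, choose $u_*>0$ with $\nu:=-\psi'(u_*)>0$. Set
$$
\theta_0=\min\Big(1,\frac{\nu u_*}{3GR},\frac{\nu\tau}{3G}\Big),\quad N_0=\Big\lfloor\frac T3\Big\rfloor,\quad q=\Big\lfloor\frac{\theta_0N_0}k\Big\rfloor,\quad\theta=\frac{kq}{N_0},\quad d'=d-k-1 .
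$$
Let $S$ be the number of bits. With suitable constants in the hypotheses,
$$
\theta_0/2\le\theta\le\theta_0,\qquad d'\ge100k,\qquad S/J+1\le\tau^2d'/512. \tag{7}
$$

**Step 2: The first phase.** Split $\mathbb R^d=\mathbb R^{k+1}\oplus\mathbb R^{d'}$. Let $\xi_0,\dots,\xi_k$ be independent $N(0,I/d')$ vectors in $\mathbb R^{d'}$. Let $P$ project onto the orthogonal complement of $\xi_1,\dots,\xi_k$, and define the event
$$
\mathcal E=\{\|\xi_i\|\le2\text{ for }0\le i\le k,\ \ \|P\xi_0\|\ge1/2\}.
$$
Each $\|\xi_i\|^2$ has mean $1$, and $\|P\xi_0\|^2$ has mean at least $1/2$. All these variables have variance at most $2/d'$. By Chebyshev's inequality,
$$
\Pr(\mathcal E^c)\le\frac{2(k+1)}{9d'}+\frac{32}{d'}\le\frac12 .
$$

Every example below is projected onto $B_1$ before it is presented. On $\mathcal E$ this changes nothing. The first phase presents $q$ copies of each negative example
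$$
X_i=(\bar x_i,-\tfrac\tau2\xi_i),\qquad i=1,\dots,k.
$$
Let $M$ be the learner's state at the end of this phase.

Apply Gram–Schmidt to $\alpha_1,\dots,\alpha_J$. This gives orthonormal vectors $v_1,\dots,v_J$ and lengths $\lambda_j=\langle\alpha_j,v_j\rangle\in[\lambda,G\sqrt k]$. The vectors $\zeta_j=\sum_{i=1}^kv_{ji}\xi_i$ are independent $N(0,I/d')$. By the chain rule for mutual information,
$$
\sum_{j\le J}I(\zeta_j;M\mid\zeta_{<j},\text{seed})\le S .
$$
Fix an index $j$ whose term is at most $S/J$, and put $Y=(M,\zeta_{<j},\text{seed})$. Since $\zeta_j$ is independent of $(\zeta_{<j},\text{seed})$,
$$
I(\zeta_j;Y)\le S/J. \tag{8}
$$

**Step 3: The remaining phases.** Put $X^+=(\bar x_j^+,0)$ and $a_i=X^+-X_i$. Define
$$
\beta=\frac\tau{16},\qquad\kappa=\frac{\beta\tau\lambda_j}{2k},\qquad r=\frac{\tau R}2,\qquad h=\frac1k\sum_{i=1}^k\alpha_{ji}a_i+\kappa\,(0,\xi_0).
$$
We have $\kappa\le G/32$, so $\|h\|\le3G$ on $\mathcal E$. The number $c_0=\frac1k\sum_i\alpha_{ji}u_{ji}+\kappa r$ is deterministic, and $|c_0|\le3GR$.

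The graph of $\partial\psi$ over $[-u_*,u_*]$ is connected, and each of its points $(u,\alpha)$ has $\alpha\le-\nu$. So the product $\alpha u$ takes every value in $[-\nu u_*,\nu u_*]$ on this graph. We can therefore fix deterministic $u_0$ and $\alpha_0\in\partial\psi(u_0)$ with $\alpha_0\le-\nu$ and $\alpha_0u_0=-\theta c_0$. Put
$$
a_0=-\theta h/\alpha_0,\qquad X_0=X^+-a_0 .
$$
On $\mathcal E$ we have $\|a_0\|\le3\theta G/\nu\le\tau$, so $X_0\in B_1$.

The second phase presents $N_0$ copies of the negative example $X_0$. The third phase presents the positive example $X^+$ in all remaining rounds. There are at least $T/3$ of them.

**Step 4: A good model correlates with $\xi_0$.** There is no loss before the third phase. In that phase all $L_t$ are positive multiples of one function. So the regret of each round is nonnegative for every realization. On $\mathcal E$, we have $L_t=\frac{N_0}{t-1}F$, where
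$$
F(w)=\psi(\langle w,a_0\rangle)+\frac\theta k\sum_{i=1}^k\psi(\langle w,a_i\rangle).
$$
On $\mathcal E$, consider $w^\circ=\big(\bar w_j,\ rP\xi_0/\|P\xi_0\|^2\big)$. Its norm is at most $(1-\tau)R+2r=R$. It satisfies
$$
\langle w^\circ,a_i\rangle=u_{ji}\ \ (i\ge1),\qquad\langle w^\circ,(0,\xi_0)\rangle=r,\qquad\langle w^\circ,h\rangle=c_0,\qquad\langle w^\circ,a_0\rangle=u_0 .
$$
Hence one subgradient of $F$ at $w^\circ$ is $\alpha_0a_0+\frac\theta k\sum_i\alpha_{ji}a_i=-\theta\kappa(0,\xi_0)$. On $\mathcal E$, every $w$ therefore satisfies
$$
F(w)-\min_{B_R}F\ge\theta\kappa\big(r-\langle w,(0,\xi_0)\rangle\big). \tag{9}
$$

**Step 5: The learner's model does not.** Define
$$
U=\frac{\zeta_j+\beta\xi_0}{\sqrt{1+\beta^2}},\qquad V=\frac{\xi_0-\beta\zeta_j}{\sqrt{1+\beta^2}} .
$$
These are independent $N(0,I/d')$ vectors, and $\xi_0=(\beta U+V)/\sqrt{1+\beta^2}$.

The first component of $h$ is deterministic. Its second component is $\frac{\tau\lambda_j}{2k}(\zeta_j+\beta\xi_0)$ plus a fixed linear combination of $\zeta_{<j}$. Thus $X_0$, and every prediction in the third phase, is a function of $(Y,U)$. As $\xi_0$ is independent of $(\zeta_j,Y)$, (8) gives
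$$
I(V;Y,U)=I(V;Y\mid U)\le I(U,V;Y)=I(\zeta_j,\xi_0;Y)=I(\zeta_j;Y)\le S/J .
$$

Let $W$ be the second component of such a prediction, and let $V'$ be an independent copy of $V$. For $s>0$, the Donsker–Varadhan inequality yields
$$
s\,\mathbb E|\langle W,V\rangle|\le I(V;Y,U)+\log\mathbb Ee^{s|\langle W,V'\rangle|}\le\frac SJ+1+\frac{s^2R^2}{2d'} .
$$
Optimizing $s$ and using (7) gives $\mathbb E|\langle W,V\rangle|\le\tau R/16$. Since $\mathbb E\|U\|\le1$,
$$
\mathbb E|\langle W,\xi_0\rangle|\le\beta R+\tau R/16=r/4 .
$$
By (9), each round of the third phase has expected regret at least $\frac{N_0}T\theta\kappa\big(r\Pr(\mathcal E)-r/4\big)\ge c\lambda/k$. Summing over these rounds proves the lemma. $\blacksquare$

### A.5 Proof of Theorem 2

Put $\lambda=k\,\omega_k(R')/(4e)$. Choose a $k\times k$ matrix admissible at radius $R'$ with
$$
|\det|\ge2^{-k}V_k(R')\ge(2\lambda)^k .
$$
The modulus of the determinant is the product of the distances from each row to the span of the preceding rows. Each distance is at most $G\sqrt k$. If $J$ of them are at least $\lambda$, then
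$$
(2\lambda)^k\le(G\sqrt k)^J\lambda^{k-J},
$$
which gives $J\ge k/\Lambda_k$. Deleting the other rows only increases these $J$ distances. Lemma 2 now gives the first claim.

For the second claim, present $\lfloor T/2\rfloor$ negative examples at the origin. Then present positive examples $\epsilon_te_t$, where the $\epsilon_t$ are independent random signs and the $e_t$ are coordinate vectors. In these rounds $L_t(w)=\pi_t\psi(\epsilon_t\langle w,e_t\rangle)$, with $\pi_t=\lfloor T/2\rfloor/(t-1)\ge1/2$.

By convexity, the learner's expected loss is at least $\pi_t\psi(0)$. Take $u_*$ and $\nu$ from A.4, and let $s=\min(R,u_*)/\sqrt T$. The model $s\sum_t\epsilon_te_t$ lies in $B_R$ and has loss at most $\pi_t(\psi(0)-\nu s)$. So the expected regret is at least $\nu sT/4$. $\blacksquare$

### A.6 Proof of Lemma 3

**(a)** By the Cauchy–Binet formula, the sum of the squares of all $k\times k$ minors is the $k$-th elementary symmetric function of the squared singular values. It is therefore at least $(n\sigma)^{2k}$. There are $\binom nk^2\le(n^k/k!)^2$ minors, so one of them has modulus at least $k!\,\sigma^k$.

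**(b)** A function that is holomorphic and bounded by $M$ on $E_\rho$ has a Chebyshev expansion $\sum_lc_lT_l$ with $|c_l|\le2M\rho^{-l}$ (Trefethen, 2013, Theorem 8.1). So an admissible $k\times k$ matrix equals $\sum_l\Delta_lH_l$, where $\Delta_l$ is diagonal with $\|\Delta_l\|\le2M\rho^{-l}$, and
$$
H_l=\big[T_l(\langle w_j/R,x_i\rangle)\big]_{j,i}.
$$

We bound the nuclear norm $\|H_l\|_*$ in two ways. Its entries lie in $[-1,1]$, so $\|H_l\|_*\le k^{3/2}$.

Next, the matrix $[\langle w_j/R,x_i\rangle^p]$ factors through the vectors $(w_j/R)^{\otimes p}$ and $x_i^{\otimes p}$. Both factors have Frobenius norm at most $\sqrt k$, so its nuclear norm is at most $k$. The recursion $T_{l+1}=2sT_l-T_{l-1}$ shows that the absolute values of the coefficients of $T_l$ sum to at most $A^l$. Hence $\|H_l\|_*\le kA^l$.

The inequality of arithmetic and geometric means gives $|\det|^{1/k}\le\|\cdot\|_*/k$. With $(k!)^{1/k}\ge k/e$, this proves the bound. The two rates follow by splitting the sum where $A^l=\sqrt k$.

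*A polynomial-time projection.* Truncate the expansion at that degree, with uniform error $\epsilon$. The truncated polynomial has monomial coefficients bounded, uniformly in $b$, by numbers $\mu_p$ with
$$
B:=\sum_p\mu_p\le2M\sum_{A^l\le\sqrt k}(A/\rho)^l .
$$
Let $\Phi(x)=(\sqrt{\mu_p/B}\,x^{\otimes p})_p$, $H=\frac1N\sum_ix_i\Phi(x_i)^\top$ and $X=N^{-1/2}[x_1,\dots,x_N]$. Then $\|H\|_*\le1$ and $\|X\|_F\le1$. Every $g(b,w)$ equals $Hv+Xv'$ with $\|v\|\le B$ and $\|v'\|\le\epsilon$.

The top $k$ left singular vectors of $H$ and of $X$ therefore span a subspace within $B/k+\epsilon/\sqrt k$ of every $g(b,w)$. This is the bound of (b), with rank at most $2k$. The matrix $HH^\top$ is computed from the kernel $\sum_p\mu_p\langle x,x'\rangle^p/B$.

**(c)** We first record a fact that is used again below.

> **Localization.** If $|u_0|<2R'$, there is $r_0>0$ such that $[\psi'(u+s\langle q_j,p_i\rangle)]_{j,i}$ is admissible at radius $R'$ for all unit vectors $p_i,q_j$, whenever $|u-u_0|\le r_0$ and $|s|\le r_0$.

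To see this, choose $\mu\in(0,1)$ with $u_0^2<4\mu R'^2$, and take
$$
b_j=\frac u2,\qquad x_i=\big(\sqrt\mu,\sqrt{1-\mu}\,p_i\big),\qquad w_j=-\Big(\frac u{2\sqrt\mu},\frac{s\,q_j}{\sqrt{1-\mu}}\Big).
$$
These give the required entries, and $(b_j,w_j)\in Q_{R'}$ when $r_0$ is small.

By Assumption 1, $\psi'$ is not locally constant at some $u_0\in(-2R,2R)$. Let $R'>|u_0|/2$. Choose $|s|\le r_0$ with $\Delta:=\psi'(u_0+s)-\psi'(u_0)\ne0$, and take $p_i=q_i=e_i$ for $i\le k+1$. The resulting matrix is $\psi'(u_0)\mathbf 1\mathbf 1^\top+\Delta I$. It has $k$ singular values equal to $|\Delta|$. Part (a) gives $\omega_k(R')\ge|\Delta|/(k+1)$. $\blacksquare$

### A.7 Proof of Theorem 3

**From volumes to regret.** For large $m$, apply Theorem 1 with $k=\lfloor cm/\log^2m\rfloor$. By Lemma 3(c), the term $1/k$ is absorbed, and
$$
\mathcal R(T,m)\le C\big(\sqrt T+T\omega_k(R)\log k\big). \tag{10}
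$$
For bounded $m$, the trivial bound $4GRT$ suffices.

Let $R'<R$ be close to $R$, so that $\Lambda_k=O(\log k)$ by Lemma 3(c). Theorem 2 gives
$$
\mathcal R(T,m)\ge c\big(\sqrt T+T\omega_k(R')\big)\qquad\text{whenever } m\le ck/\Lambda_k. \tag{11}
$$
This also holds for $T<Ck$, because then $T\omega_k(R')=O(\sqrt T)$ by (3).

Inequality (10) gives $\gamma(\psi,R)\ge\bar\gamma(R)$. Letting $T\to\infty$ in (11) gives $\gamma(\psi,R)\le\bar\gamma(R')$, and monotonicity extends this to all $R'<R$. The bounds $1/2$ and $1$ follow from (3) and Lemma 3(c).

**(a)** Here $\psi'$ extends holomorphically to a complex neighborhood of $[-2R,2R]$. So Lemma 3(b) applies with some $\rho>1$. For entire $\psi$ it applies with every $\rho$.

**(b)** Suppose $\gamma(\psi,R)>1/2$, and fix $u_0\in(-2R,2R)$. We show that $\psi$ is analytic at $u_0$. Choose $R'\in(|u_0|/2,R)$. Then $\omega_k(R')\le Ck^{-1/2-\epsilon}$ for some $\epsilon>0$. Let $r_0$ be as in the localization statement.

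*Step 1: Finite differences are exponentially small.* Define
$$
D_h\varphi(u)=\frac{\varphi(u+h)-\varphi(u-h)}2,\qquad M_h\varphi(u)=\frac{\varphi(u+h)+\varphi(u-h)}2 .
$$
These operators commute and satisfy $M_h^2-D_h^2=I$ and $D_hM_h=\frac12D_{2h}$.

Let $p_i$ and $q_j$ range over $\{\pm1\}^N/\sqrt N$. The matrix $[\psi'(u+s\langle q_j,p_i\rangle)]$ is a convolution on the hypercube, so the characters are orthogonal eigenvectors. Put $a=s/N$. Each of the $\binom Np$ characters of degree $p$ has eigenvalue
$$
2^N\,\mathbb E\Big[\psi'\Big(u+a\sum_{i\le N}\epsilon_i\Big)\epsilon_1\cdots\epsilon_p\Big]=2^ND_a^pM_a^{N-p}\psi'(u).
$$
When the matrix is admissible at radius $R'$, Lemma 3(a) gives
$$
\omega_k(R')\ge|D_a^pM_a^{N-p}\psi'(u)|\qquad\text{for }k\le\tbinom Np. \tag{12}
$$
Take $N=2p$ and $h=2a$. For $|u-u_0|\le r_0$ and $0<h\le r_0/p$, this becomes
$$
\omega_k(R')\ge2^{-p}|D_h^p\psi'(u)|\qquad\text{for }k\le\tbinom{2p}p. \tag{13}
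$$
Now take $k=\binom{2p}p\ge4^p/(2p+1)$. For the same $u$ and $h$, and all $p\ge1$,
$$
|D_h^p\psi'(u)|\le Ce^{-cp}. \tag{14}
$$

*Step 2: Fourier decay.* For $l\ge1$, choose a smooth $\chi_l:\mathbb R\to[0,1]$ that equals $1$ on $|u-u_0|\le r_0/4$, vanishes on $|u-u_0|\ge r_0/2$, and satisfies $\|\chi_l^{(2l)}\|_\infty\le(Cl)^{2l}$. For example, convolve the indicator of $|u-u_0|\le3r_0/8$ with $2l$ copies of a mollifier of radius $r_0/(16l)$. We claim that, uniformly in $l$ and $\xi\neq0$,
$$
|\widehat{\chi_l\psi'}(\xi)|\le C\min\big(1,(Cl/|\xi|)^l\big). \tag{15}
$$

The bound by a constant is clear. Put $h=\pi/(2|\xi|)$ and $p=\lfloor r_0/(4h)\rfloor$. If $p<l$, then $|\xi|\le Cl$ and there is nothing more to prove. Otherwise $p$ is comparable to $|\xi|$, and $2ph\le r_0/2$.

We use the polynomial identity of Chaundy & Bullard (1960):
$$
1=y^p\sum_{j<l}\binom{p-1+j}j(1-y)^j+(1-y)^l\sum_{j<p}\binom{l-1+j}jy^j .
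$$
It says that in Bernoulli trials, either $p$ successes precede $l$ failures or the reverse happens. Its binomial coefficients sum to $\binom{p+l}l\le(C|\xi|/l)^l$.

Substitute $y=-D_h^2$, so that $1-y=M_h^2$, and apply the identity to $\psi'$. To prove (15), it suffices to show that each term, without its coefficient, has integral at most $C(Cl/|\xi|)^{2l}$ against $\chi_le^{-i\xi u}$.

A term of the first sum is $\pm M_h^{2j}D_h^{2p}\psi'$ with $j<l\le p$. The operator $M_h^{2j}$ averages shifts of length at most $r_0/2$. So (14) bounds the term by $Ce^{-c|\xi|}$ on the support of $\chi_l$. This suffices, because $e^{-x}\le(2l/x)^{2l}$ for $x>0$.

A term of the second sum is $\pm M_h^{2l}D_h^{2j}\psi'$ with $j<p$. Move the symmetric operator $M_h^{2l}$ onto the test function. Since $|\xi|h=\pi/2$, we have $M_h(\chi e^{-i\xi u})=\pm i\,e^{-i\xi u}D_h\chi$ for every $\chi$. Consequently
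$$
|M_h^{2l}(\chi_le^{-i\xi u})|=|D_h^{2l}\chi_l|\le h^{2l}\|\chi_l^{(2l)}\|_\infty\le(Cl/|\xi|)^{2l}.
$$
This function is supported on $|u-u_0|\le r_0$. There, $|D_h^{2j}\psi'|$ is at most the supremum of $|\psi'|$ on $|u-u_0|\le3r_0/2$. This proves (15).

*Step 3: Analyticity.* Use (15) with $l=j+2$. It gives
$$
\int|\xi|^j\,|\widehat{\chi_l\psi'}(\xi)|\,d\xi\le\big(C(j+2)\big)^{j+1}.
$$
By Fourier inversion, $\psi'$ agrees almost everywhere on $|u-u_0|<r_0/4$ with a smooth function whose $j$-th derivative is at most $C^{j+1}j!$. That function is analytic, and so is its primitive $\psi$. $\blacksquare$

### A.8 Proof of Theorem 4

By (10) and (11), it suffices to estimate the dual volumes. Throughout, $R'<R$ is close to $R$.

**Hinge loss.** The upper bound is (3). Let $H$ be a Hadamard matrix whose order $n$ is a power of two with $k<n\le2k$. Localize at $u=1$ with $s=r_0$. Take $p_i=e_i$, and let $q_j$ be the $j$-th row of $H/\sqrt n$.

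The admissible matrix is $\frac12(H-\mathbf 1\mathbf 1^\top)$. As a rank-one perturbation of $H/2$, it has $n-1$ singular values that are at least $\sqrt n/2$. Lemma 3(a) gives $\omega_k(R')\ge1/\sqrt{8k}$. Hence $\Lambda_k=O(1)$, and no logarithm is lost in (11).

**Squared hinge loss.** The upper bound is again (3). Here $\psi'(u)=-2(1-u)_+$. On the lattice $1+2h\mathbb Z$, the function $D_h^2\psi'$ equals $-h$ at $1$ and vanishes elsewhere. For even $p\ge2$ and $h=r_0/p$,
$$
|D_h^p\psi'(1)|=h\,2^{2-p}\binom{p-2}{p/2-1}\ge c\,p^{-3/2}.
$$
Take the least even $p$ with $\binom{2p}p\ge k\ge2$. Then $p=O(\log k)$ and $4^p\le Ck\sqrt p$. So (13) gives $\omega_k(R')\ge c/(\sqrt k\log^2k)$.

**Square and exponential losses.** Both are entire. Parts (b) and (c) of Lemma 3 show that $\omega_k(R)$ and $\omega_k(R')$ have order $1/k$.

**Logistic loss, upper bounds on the volume.** The derivative $\psi'(u)=-1/(1+e^u)$ is holomorphic and bounded on every strip $|\operatorname{Im}u|\le\pi'<\pi$. So Lemma 3(b) applies whenever $\log\rho<\operatorname{arsinh}(\pi/R)$. Since $\log A=\operatorname{arsinh}1$, this and Lemma 3(c) give the table entry for $R<\pi$. It also gives the stated lower bound on $\gamma$ for $R\ge\pi$, which equals $1$ at $R=\pi$.

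**Logistic loss, lower bounds on the volume.** The hypercube matrix with $u=0$ and $s=R'$ is admissible: take $b_j=0$, $w_j=-R'q_j$ and $x_i=p_i$. We use the classical integral
$$
\psi'(u)+\frac12=\frac12\tanh\frac u2=\int_0^\infty\frac{\sin(u\xi)}{\sinh(\pi\xi)}\,d\xi .
$$
Let $p$ be odd and $N-p$ even. With $a=R'/N$ and $k=\binom Np$, inequality (12) gives
$$
\omega_k(R')\ge\Big|\int_0^\infty\frac{\sin^p(a\xi)\cos^{N-p}(a\xi)}{\sinh(\pi\xi)}\,d\xi\Big| .
$$
The numerator is nonnegative on $[0,\pi/a]$ and changes sign under a shift by $\pi/a$. For large $N$ and all $\xi>0$,
$$
\sum_{n\ge0}\frac{(-1)^n}{\sinh(\pi\xi+n\pi^2/a)}\ge\frac{1-e^{-\pi^2/a}}{\sinh(\pi\xi)}\ge e^{-\pi\xi}.
$$
Therefore
$$
\omega_k(R')\ge\frac1a\int_0^{\pi/2}\sin^p\phi\,\cos^{N-p}\phi\;e^{-\pi N\phi/R'}\,d\phi .
$$

Let $N\to\infty$ with $p/N\to t\in(0,1)$. Then $N^{-1}\log k\to-t\log t-(1-t)\log(1-t)$. Restrict the integral to an arbitrarily small neighborhood of a point $\phi\in(0,\pi/2)$. This bounds $\bar\gamma(R')$ from above. By Theorem 3, letting $R'\uparrow R$ gives
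$$
\gamma(\psi,R)\le\frac{\pi\phi/R-t\log\sin\phi-(1-t)\log\cos\phi}{-t\log t-(1-t)\log(1-t)} .
$$

The choice $t=1/2$, $\phi=\pi/4$ gives $\gamma\le\frac12+\frac{\pi^2}{4R\log2}$.

Finally, take $\phi=tR/\pi$ with $t$ small. The numerator is $t-t\log t-t\log(R/\pi)+O(t^2)$, and the denominator is $t-t\log t+O(t^2)$. Hence $\gamma(\psi,R)<1$ whenever $R>\pi$. $\blacksquare$
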